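# Distinct Posteriors Govern the Cost of Summing Out a Fixed Number of Variables from a PSDD

Claude

*Autonomous unpublished manuscript*

## Abstract

Summing out one variable from a Probabilistic Sentential Decision Diagram (PSDD) can increase its size exponentially. We prove a lower bound for this operation that applies to every input. When a fixed number of variables is summed out of a polynomial-size PSDD, the marginal has a polynomial-size deterministic and decomposable arithmetic circuit if and only if the posterior on those variables takes polynomially many distinct values. The lower bound is unconditional, and the output circuit need not respect any vtree. A simple algorithm matches it up to a polynomial on every instance. As one application, a polynomial-size PSDD can be mixed with the uniform distribution into a polynomial-size circuit of this kind exactly when it has polynomially many distinct probabilities.

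## 1 Introduction

Deterministic and decomposable arithmetic circuits (ACs) allow one to compute marginal probabilities and most likely instantiations efficiently [Darwiche, 2003]. To serve as factors in variable elimination or message passing, they must also be multiplied and have variables summed out. Shen et al. [2016] studied both operations for the PSDD [Kisa et al., 2014]. They gave a polytime multiplication algorithm for PSDDs with compatible vtrees. They also exhibited a PSDD of linear size in which summing out one variable forces exponential size under every vtree.

An example of this kind leaves room for improvement. Some other inputs might have small marginals that can only be found by changing the vtree, by giving up vtrees altogether, or by exploiting algebraic coincidences among the parameters. We show that when the number of summed-out variables is fixed, none of these devices gains more than a polynomial.

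Suppose that $k$ variables $\mathbf Z$ are summed out of a PSDD of size $s$, leaving variables $\mathbf Y$. Let $N$ be the number of distinct posteriors $Pr(\mathbf Z\mid\mathbf y)$. Let $D$ be the size of a smallest deterministic and decomposable AC for $Pr(\mathbf Y)$. With $K=2^k$, we prove

$$N\le (sD)^{O(K^{10})}\qquad\text{and}\qquad D=O\big((2s)^K N^2\big).$$

The first inequality is our main result. It holds for all parameter values, with no genericity assumption. The second comes from an algorithm that keeps the input vtree. For fixed $k$, this algorithm is therefore within a polynomial of the best deterministic and decomposable AC on every input. On strictly positive inputs it returns a single PSDD, in which $\mathbf Z$ remain as dummy variables. The exponent in the first inequality is large and we have not optimized it, but we show that it must be at least $K-1$.

Section 2 fixes notation. Sections 3 and 4 present the lower bound and the algorithm. Section 5 applies them to mixtures, and Section 6 examines their assumptions. Earlier work is discussed in Section 7, and Section 8 concludes. All theorems are proved in the Appendix.

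## 2 Representing Marginals by Circuits

All variables are binary, and all representations are exact.

**Definition 1 (Deterministic and Decomposable AC)** *An AC is a rooted DAG of $+$-nodes and $*$-nodes, with indicators and non-negative real constants at its leaves. It is decomposable if the children of each $*$-node mention disjoint sets of variables. It is deterministic if no complete instantiation makes two inputs of a $+$-node non-zero. Its size is its number of nodes and edges.*

A *vtree* is a full binary tree with one leaf per variable. A Sentential Decision Diagram (SDD) [Darwiche, 2011] for a leaf $X$ is a *terminal*: $X$, $\neg X$, $\top$ or $\bot$. An SDD for an internal vtree node is a set of *elements* $(p,q)$, representing $\bigvee p\wedge q$. The *primes* $p$ are SDDs for the left child, and they partition its instantiations into non-empty sets. The *subs* $q$ are SDDs for the right child. A vtree is *right-linear* if every left child is a leaf.

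**Definition 2 (Trace)** *A choice is an element of an SDD node, or a terminal together with a value satisfying it. A trace makes one choice at every vtree node. The choice at the root belongs to the SDD root. If $(p,q)$ is chosen at a vtree node, then the choices at its children belong to $p$ and $q$.*

Every model of an SDD has exactly one trace, and other instantiations have none. A PSDD puts a distribution on the choices of each consistent node. The probability of a model is the product of the parameters on its trace. As in Shen et al. [2016], an instantiation has positive probability iff it is a model. The *size* $s$ counts each element of each node once and each terminal twice. There are thus at most $s$ nodes and at most $s$ choices.

Throughout, a PSDD of size $s$ represents $Pr(\mathbf Z,\mathbf Y)$, where $|\mathbf Z|=k\ge1$. We list the instantiations of $\mathbf Z$ as $\mathbf z_1,\dots,\mathbf z_K$ and write

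$$f_i(\mathbf y)=Pr(\mathbf z_i,\mathbf y),\qquad h=f_1+\dots+f_K .$$

The size of a smallest deterministic and decomposable AC for the marginal $h$ is denoted by $D$.

**Definition 3 (Posterior Count)** *The posterior count $N$ is the number of distinct distributions $Pr(\mathbf Z\mid\mathbf y)$, as $\mathbf y$ ranges over the complete instantiations of $\mathbf Y$ with $h(\mathbf y)>0$.*

Equivalently, $N$ counts the non-zero vectors $(f_1(\mathbf y),\dots,f_K(\mathbf y))$ up to scaling.

## 3 Bounding the Size of Every Marginal

**Theorem 1** *There is an absolute constant $c$ such that, for every PSDD and every set $\mathbf Z$ of $k\ge 1$ of its variables,*

$$N\le (sD)^{cK^{10}}.$$

For example, consider a Markov network with distribution proportional to $\exp(\sum_i b_ix_i+\sum_{i<j}J_{ij}x_ix_j)$, where $x_i\in\{0,1\}$. The posterior count of one variable is the number of distinct subset sums of its couplings. If the network has a polynomial-size PSDD and these sums are exponentially many, then summing out that variable forces exponential size.

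The source of the bound is the identity

$$(1+ab)(1+a'b')-(1+ab')(1+a'b)=(a-a')(b-b'). \tag{1}$$

Suppose $f_1$, $f_2$ and $f_1+f_2$ are positive and all factorize across a product set $A\times B$. Then (1) says that $f_2/f_1$ cannot vary along both $A$ and $B$. When the input and output share a vtree, this gives a short proof with a small exponent.

**Theorem 2** *Let $k=1$. Suppose that $h$, viewed as a factor over $\mathbf Z\cup\mathbf Y$, is proportional to a PSDD of size $t$ on the input vtree. Then $N\le s^2t+2$.*

Theorem 1 is harder because the output may split the variables in ways unrelated to the input vtree, and differently on each instantiation. Its proof has three steps.

1. From many posteriors, we extract a product set on which each ratio $f_i/f_{i'}$ of the relevant terms is either constant or varies along many coordinates.
2. Each node of the output circuit imposes short equations on restrictions of the $f_i$. We find one instantiation at which, node by node, these equations extend to large product sets.
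3. A minimal equation among product functions allows variation along only a few coordinates. Induction up the output circuit then shows that all the ratios are constant, a contradiction.

The gap between "constant" and "many" in the first step prevents losses from accumulating with the depth of the circuit.

## 4 Summing Out by Tracking Posteriors

We next match the lower bound. The algorithm leaves the vtree unchanged, so $\mathbf Z$ remain as dummy variables on which the output does not depend. Running times count arithmetic operations and comparisons at unit cost.

**Theorem 3** *In time polynomial in $s^K$ and $N$, one can write $h$ as a weighted sum of fewer than $2^K$ PSDDs on the input vtree. These PSDDs have disjoint supports, and each has size $O(s^KN^2)$. Hence $D=O((2s)^KN^2)$. If $Pr$ is strictly positive, the sum consists of a single PSDD.*

The algorithm runs $K$ conditioned copies of the input together, and splits each node according to the ratios among the copies. It does not need to know $N$ in advance. Theorems 1 and 3 immediately give the following.

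**Corollary 1** *Fix $k$. For a family of polynomial-size PSDDs, $D$ is polynomially bounded iff $N$ is. On every input, the running time and output size in Theorem 3 are polynomial in $s$ and $D$.*

It also follows that a blow-up cannot be repaired by summing out a few more variables. The posterior count of any $\mathbf Z'\subseteq\mathbf Z$ is at most $KN$, since each of its posteriors is obtained by conditioning a posterior of $\mathbf Z$. Thus, for fixed $k$, if the final marginal has a polynomial-size deterministic and decomposable AC, so does every intermediate marginal.

## 5 Mixing PSDDs

A mixture is the result of summing out a selector variable, so the characterization applies to addition as well.

**Theorem 4** *Consider a family of mixtures, each having positive weights and a fixed number $r\ge2$ of components $Pr_1,\dots,Pr_r$. Suppose the components are polynomial-size PSDDs on a common vtree.*

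*(a) The mixtures have polynomial-size deterministic and decomposable ACs iff the vectors $(Pr_1(\mathbf y),\dots,Pr_r(\mathbf y))$ take polynomially many values up to scaling. In particular, the mixture weights are irrelevant.*

*(b) If $r=2$ and $Pr_2$ is uniform, this holds iff $Pr_1$ takes polynomially many values.*

*(c) If the vtree in (b) is right-linear, it holds iff $Pr_1$ has a polynomial-size Algebraic Decision Diagram (ADD).*

Shen et al. [2016] note that ADDs [Bahar et al., 1993] support summing out, but need a separate leaf for each value. Theorem 4 shows that this cost cannot be avoided within PSDDs. Any class of right-linear PSDDs that contains the uniform distributions, and is closed under pairwise mixtures with polynomial growth, is polynomially simulated by ADDs.

## 6 Examining the Assumptions

The exponents in Theorem 1 and Corollary 1 must grow exponentially with $k$.

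**Theorem 5** *Let $K,q\ge2$ be powers of two. For each statement below, there is a strictly positive PSDD of size $O(K^2q\log q)$ that satisfies it.*

*(a) The marginal is uniform, while $N=q^{K-1}$.*

*(b) $D=O(K^2q\log q)$, while every PSDD for the marginal on the input vtree has size at least $q^K$.*

Letting $q$ grow in (a) shows that the best exponent in Theorem 1 is $2^{\Theta(k)}$. The two remaining assumptions of the upper bound are also needed: strict positivity for a single PSDD as output, and some structure on the input beyond determinism and decomposability.

**Theorem 6** *Let $k=1$ and $n=|\mathbf Y|$.*

*(a) There are PSDDs of size $O(n)$ with $N=2$ whose marginals need PSDD size $2^{n-2}$, both on the input vtree and on every vtree over $\mathbf Y$.*

*(b) There are distributions with deterministic and decomposable ACs of polynomial size for which $N\le3$ and $D=2^{\Omega(\sqrt n)}$.*

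## 7 Related Work

The closest result is Theorem 5 of Shen et al. [2016]. It counts conditional distributions to bound the PSDD size of a suitably parameterized mixture of two product distributions. Later work established exponential costs for determinism in general decomposable circuits [Bova et al., 2016, Choi and Darwiche, 2017, de Colnet and Mengel, 2021]. Unconditional lower bounds for disjunction and forgetting are given by Vinall-Smeeth [2024] and Kahdian et al. [2027]. These results exhibit particular hard functions. We know of no earlier lower bound for summing out that holds for every PSDD and is matched up to a polynomial on each one.

Weighted automata offer a qualitative analogue. Bell and Smertnig [2021] characterize the series that have unambiguous automata, and Jecker et al. [2024] decide this property for polynomially ambiguous automata over the rationals. Those results concern existence over all word lengths. Over finitely many variables a deterministic circuit always exists, and the question is its size.

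Several of our tools are known. The exchange of sub-instantiations at a circuit node is the weighted form of the rectangle argument of Bova et al. [2016]. Lemma 1 follows from the splitting theorem of Lovitz and Petrov [2021]; we include a short direct proof. Lemma 2 combines a standard density argument with the argument of Schwartz [1980] and Zippel [1979]. The algorithm starts from the product construction of Darwiche [2011] and Shen et al. [2016]. Tracking relative weights is familiar from weighted determinization [Mohri, 1997] and from the compilation of naive Bayes classifiers [Chan and Darwiche, 2003]. What is new here is that this approach cannot be beaten by more than a polynomial.

## 8 Conclusion

When a fixed number of variables is summed out of a PSDD, the posterior count determines the size of the smallest deterministic and decomposable AC for the result, up to a polynomial involving the input size. Two questions remain open. The first is whether $D\ge N/s^{O(1)}$ holds for $k=1$. The second is whether Theorem 1 holds for arbitrary deterministic and decomposable inputs, although Theorem 6 shows that its converse then fails.

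## A Proofs

### A.1 Equations on Grids

A *grid* is a product $G=A_1\times\dots\times A_d$ of finite non-empty sets, called its *sides*. A *subgrid* is a product of non-empty subsets $B_j\subseteq A_j$. It is *$\varepsilon$-thick* if $|B_j|\ge\varepsilon|A_j|$ for every $j$.

A function has *rank one* on a grid if it is a product of functions of single coordinates. We write $t_i(\mathbf y)=\prod_j t_{ij}(y_j)$ for such a function. The *width* of a function on a grid is the number of coordinates on which it depends there. The width of a product or quotient is at most the sum of the widths.

**Lemma 1** *Let $t_1,\dots,t_n$ be nowhere-zero rank-one functions that sum to zero on a grid. Suppose that at some point $\mathbf y$ of the grid, no non-empty proper subsum vanishes. Then every ratio $t_i/t_{i'}$ has width at most $n$.*

**Proof** Renumber so that $1,\dots,e$ are the coordinates on which some ratio depends. For each $j\le e$, choose $a_j$ so that the entries of the vector $\rho_j=(t_{ij}(a_j)/t_{ij}(y_j))_{i\le n}$ are not all equal. Multiplying vectors entrywise, define

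$$U_0=\operatorname{span}\{(1,\dots,1)\},\qquad U_j=U_{j-1}+\rho_jU_{j-1}.$$

The space $U_j$ is spanned by the products $\prod_{l\in S}\rho_l$ with $S\subseteq\{1,\dots,j\}$. Each such product is orthogonal to $(t_i(\mathbf y))_i$. Indeed, the inner product is $\sum_it_i$ evaluated at $\mathbf y$ with $y_l$ replaced by $a_l$ for $l\in S$.

Suppose $U_j=U_{j-1}$. This space contains the all-ones vector and is closed under multiplication by $\rho_j$, so it contains every polynomial in $\rho_j$. It therefore contains the indicator vector of a level set of $\rho_j$. That level set gives a non-empty proper subsum vanishing at $\mathbf y$, a contradiction. Hence the dimension grows at every step, and $e\le n$. $\square$

**Lemma 2** *Let $G$ have $d$ coordinates, let $H$ be a subgrid, and let $t_1,\dots,t_n$ have rank one on $H$. Let $E\subseteq H$ be the solution set of a system of homogeneous linear equations in $t_1(\mathbf y),\dots,t_n(\mathbf y)$. For $0<\delta<1$, all but at most $2d\delta|G|$ points of $E$ lie in a $\delta^{n+1}$-thick subgrid of $G$ that is contained in $E$.*

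**Proof** For $a$ in the $j$-th side of $H$, put $\phi_j(a)=(t_{ij}(a))_i\in\mathbb R^n$. Call a subset $B$ of this side *spread* if each linear form vanishes at $\phi_j(a)$ either for all $a\in B$, or for at most $\delta|B|$ of them.

Every non-empty $B$ has a spread subset of size at least $\delta^n|B|$. To find one, pass to the zeros of a violating form as long as such a form exists. Each step keeps a $\delta$ fraction and lowers the dimension of the span of $\phi_j(B)$, so there are at most $n$ steps.

Remove such spread subsets from the $j$-th side of $H$ until fewer than $\delta|A_j|$ members remain. Each removed part has size at least $\delta^{n+1}|A_j|$. At most $d\delta|G|$ points of $H$ have a leftover coordinate. The other points are partitioned into products of parts, and these products are $\delta^{n+1}$-thick.

Consider a product of parts that is not contained in $E$. Choose a point in it and an equation that fails there. Replace the coordinates of this point, one at a time, by independent uniform members of their parts. With the other coordinates fixed, the equation is linear in $\phi_j$. So each replacement turns failure into success with probability at most $\delta$. Hence $E$ contains at most a $d\delta$ fraction of this product. Such products contribute at most another $d\delta|G|$ exceptional points. $\square$

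### A.2 Finding a Grid in a PSDD

A *region* is a connected set of vtree nodes. In a trace, the *boundary* of a region consists of the PSDD nodes used at its top and at the vtree nodes immediately below it. A *piece* is a system of choices on the region that are consistent with one another and with a given boundary. Its weight is the product of its parameters. By Definition 2, replacing a piece of a trace by another piece with the same boundary gives a trace.

Cut at most $d$ edges of the vtree, dividing it into regions, and classify the models by the PSDD nodes just below the cuts. There are at most $s^d$ classes. By the replacement property and uniqueness of traces, each class is a product set over the regions, and $Pr$ is positive and has rank one on it.

All grids below come from such a cutting. Each of the $d$ sides is a set of instantiations of the $\mathbf Y$-variables in one region, and any remaining $\mathbf Y$-variables are fixed. A *restriction* of $f_i$ is obtained by overwriting some of its arguments, possibly none, with constants. Overwriting acts on each region separately, so we obtain the following.

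**Cell property.** *On such a grid, the support of any restriction of any $f_i$ is a disjoint union of at most $s^d$ subgrids, called its cells. The restriction is positive and has rank one on each cell.*

**Lemma 3** *Let $d\ge1$ and $M\ge2$ be integers with $N>2^K(1+s^KM^2)^d$. Then there are a non-empty set $I\subseteq\{1,\dots,K\}$ and a grid with $d$ sides, each of size at least $M$, with the following properties. Each $f_i$ with $i\in I$ is positive and has rank one on the grid. For each $j$, the vectors $(f_{ij}(a))_{i\in I}$ for $a\in A_j$ are pairwise non-proportional.*

**Proof** Fix $\mathbf y$ with $h(\mathbf y)>0$. Let $I=\{i:f_i(\mathbf y)>0\}$, and consider the traces of $(\mathbf z_i,\mathbf y)$ for $i\in I$.

A *joint piece* on a region has one piece for each $i\in I$. The $i$-th piece has the boundary of the $i$-th trace and agrees with $\mathbf z_i$, and all the pieces give the same values to $\mathbf Y$-variables. The *menu* of the region is the set of weight vectors of its joint pieces, up to scaling. These vectors are positive, since each piece extends to a trace.

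Visit the vtree bottom-up. At node $v$, let $R_v$ consist of $v$ and the regions $R_c$ of its unmarked children $c$. Mark $v$ if the menu of $R_v$ has at least $M$ members.

If $d$ nodes become marked, stop and cut the edges above them. This leaves their $d$ regions and at most one other region, on which we keep the values of $\mathbf y$. In each marked region, select one joint piece for each member of the menu. Distinct selections instantiate $\mathbf Y$ differently, because traces are unique. These instantiations form the sides of the required grid.

Suppose instead that fewer than $d$ nodes are marked for every $\mathbf y$. Let $V$ consist of the marked nodes and the root, so that $|V|\le d$. The vtree is partitioned into the nodes of $V$ and the regions $R_c$ of their unmarked children. Record the following:

- the set $I$;
- for each $v\in V$, the tuple of choices at $v$, which also identifies $v$;
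- for each unmarked child $c$ of a node in $V$, the position of the weight vector of $\mathbf y$ in the menu of $R_c$, under a fixed ordering of each menu.

The first two items determine the regions and their boundaries, and hence the menus. The record therefore determines $(f_i(\mathbf y))_i$ up to scaling. There are at most $2^K(1+s^KM^2)^d$ records, contradicting the assumption on $N$. $\square$

**Lemma 4** *Let $w\ge1$ be an integer, $d=Kw$, $0<\varepsilon\le 1/(2Ks^d)$ and $M=\lceil2\varepsilon^{-2K}\rceil$. If $N>2^K(1+s^KM^2)^d$, then there are a set $I$ and a grid $G$ with $d$ coordinates such that:*

*(a) each $f_i$ with $i\in I$ is positive and has rank one on $G$;*

*(b) at least half the points of $G$ are pure, meaning that $f_i$ vanishes there for all $i\notin I$;*

*(c) if a ratio $f_i/f_{i'}$ with $i,i'\in I$ has width at most $w$ on some $\varepsilon$-thick subgrid, then it is constant on $G$;*

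*(d) some such ratio is not constant on $G$.*

**Proof** Start from Lemma 3. Apply the following moves as long as possible, measuring thickness against the current grid.

1. If some $f_{ij}/f_{i'j}$ with $i,i'\in I$ is non-constant on $A_j$, but is constant on a subset of size at least $\varepsilon|A_j|$, replace $A_j$ by that subset.
2. If some $f_i$ with $i\notin I$ has an $\varepsilon$-thick cell, replace the grid by that cell and add $i$ to $I$.

Move 2 occurs fewer than $K$ times. For a fixed $j$, group the indices in $I$ by proportionality of the functions $f_{ij}$. Move 1 at $j$ merges groups, no move splits a group, and at most $K$ indices ever enter $I$. So Move 1 occurs fewer than $K$ times at $j$.

Each final side therefore has at least $M\varepsilon^{2K}\ge2$ members. By the non-proportionality in Lemma 3, every coordinate is one on which some ratio depends.

Since Move 1 is unavailable, a ratio that depends on coordinate $j$ still depends on it in every $\varepsilon$-thick subgrid. Since Move 2 is unavailable, each cell of each $f_i$ with $i\notin I$ contains less than an $\varepsilon$ fraction of the grid. Together these cells contain at most a fraction $Ks^d\varepsilon\le1/2$.

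Finally, while some ratio has width between $1$ and $w$, fix the coordinates on which it depends. By averaging, their values can be chosen so that the fraction of pure points does not decrease. Each round merges two classes of mutually proportional functions $f_i$. There are thus at most $K-1$ rounds, and at most $(K-1)w<d$ coordinates become fixed.

The other sides are unchanged, and so is the dependence of each ratio on them. An unfixed coordinate gives (d). Every non-constant ratio now has width greater than $w$, and it keeps this width on $\varepsilon$-thick subgrids. This gives (c). $\square$

### A.3 The Lower Bounds

**Proof of Theorem 1** Set

$$m=K^2+K,\qquad w=8m,\qquad d=Kw,\qquad T=(2D)^2(s^d+1)^{7K}m^{4m},$$

$$\delta=\frac1{5dT},\qquad \varepsilon=\delta^{4m+1},\qquad M=\lceil2\varepsilon^{-2K}\rceil .$$

We show that $N\le2^K(1+s^KM^2)^d$. This suffices, because $d=O(K^3)$, $T\le(sD)^{O(K^4)}$ and $M\le(sD)^{O(K^7)}$. Assume otherwise. Since $\varepsilon\le1/(2Ks^d)$, Lemma 4 supplies a grid $G$ and a set $I$.

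*Equations imposed by the output circuit.* Take a smallest deterministic and decomposable AC for $h$. Give each $*$-node at most two children, and add a unary $+$-node as the root. The circuit now has at most $2D$ nodes. Write $u(\mathbf y)$ for the value of node $u$. Let $S_u$ be the set of variables mentioned under $u$, except that $S_u=\mathbf Y$ at the root.

Call $u$ *active* at $\mathbf y$ if some path from the root to $u$ consists of nodes that are non-zero at $\mathbf y$. Suppose $u$ is active at both $\mathbf y$ and $\mathbf y'$. Let $\mathbf y''$ agree with $\mathbf y$ on $S_u$ and with $\mathbf y'$ elsewhere. Then

$$h(\mathbf y'')=\frac{u(\mathbf y)}{u(\mathbf y')}\,h(\mathbf y'). \tag{2}$$

To see this, follow upward a path that witnesses activity at $\mathbf y'$. Passing from $\mathbf y'$ to $\mathbf y''$ multiplies every value on the path by $u(\mathbf y)/u(\mathbf y')$. At a $*$-node, this is because the other child mentions no variable of $S_u$. At a $+$-node, the child on the path stays positive, so it is the only non-zero child.

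For every node $u$ that is active somewhere, fix an instantiation $\mathbf r_u$ at which it is active, and put $\gamma_u=u(\mathbf r_u)/h(\mathbf r_u)$. Define two restrictions of each $f_a$:

- $f_a^u$ overwrites the variables outside $S_u$ with their values in $\mathbf r_u$;
- $g_a^u$ overwrites the variables inside $S_u$ with their values in $\mathbf r_u$.

If $u$ is active at $\mathbf y$, then (2) gives

$$\sum_af_a^u(\mathbf y)=\frac{u(\mathbf y)}{\gamma_u},\qquad \sum_bg_b^u(\mathbf y)=\frac{u(\mathbf r_u)\,h(\mathbf y)}{u(\mathbf y)}.$$

Hence the following equations hold at $\mathbf y$:

$$h(\mathbf r_u)\sum_if_i=\sum_{a,b}f_a^u\,g_b^u, \tag{$E_u$}$$

$$\gamma_u\sum_af_a^u=\prod_{c}\Big(\gamma_c\sum_af_a^c\Big). \tag{$F_u$}$$

Equation $F_u$ applies when $u$ is internal. Its product ranges over the one or two children of $u$ that are non-zero at $\mathbf y$.

After expansion, each equation has at most $m$ terms. Discard the terms that vanish at $\mathbf y$. Partition the others into *blocks*, which are minimal non-empty sets of terms whose left and right totals agree at $\mathbf y$. Fix one such partition for each equation and each $\mathbf y$. The retained terms are positive, so every block has a term from each side.

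*Extending the equations to subgrids.* For $\mathbf y\in G$ and $u$ active at $\mathbf y$, the *local equations* are $E_u$ and, if $u$ is internal, $F_u$ and $E_c$ for each non-zero child $c$. The *type* of $(\mathbf y,u)$ records:

- the node $u$ and its non-zero children;
- for each of the at most $7K$ restrictions in the local equations, the cell containing $\mathbf y$, or the fact that the restriction vanishes at $\mathbf y$;
- the partitions of the at most four local equations into blocks.

There are at most $T$ types. For a given type, the recorded cells intersect in a subgrid on which all retained terms are positive and have rank one. Requiring every block to balance is a homogeneous linear system in at most $4m$ terms.

Apply Lemma 2 to this system for every type. The total number of exceptional points is at most $2d\delta T|G|<|G|/2$. By Lemma 4(b), some pure point $\mathbf y$ is exceptional for no type. We fix this point for the rest of the proof.

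For each active $u$, there is now an $\varepsilon$-thick subgrid $H_u$ containing $\mathbf y$ with the following property. Throughout $H_u$, the retained terms of the local equations are positive and have rank one, and every block balances. Apply Lemma 1 to each block, with its right-hand terms negated. We obtain:

$$\text{on }H_u,\text{ two terms in one block of a local equation have a ratio of width at most }m. \tag{3}$$

*Comparing each node with the input.* For an active node $x$, let $P_x=\{a:f_a^x(\mathbf y)>0\}$, and fix an index $b$ with $g_b^x(\mathbf y)>0$. For each $a\in P_x$, choose an index $i_x(a)$ whose left-hand term lies in the same block of $E_x$ as $f_a^xg_b^x$. Since $\mathbf y$ is pure, $i_x(a)\in I$.

Apply (3) twice and cancel $g_b^x$. For all $a,a'\in P_x$, we find that

$$\frac{f_a^x}{f_{a'}^x}\Big/\frac{f_{i_x(a)}}{f_{i_x(a')}}\quad\text{has width at most }2m. \tag{4}$$

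This holds on $H_x$. It also holds, with the same indices $i_x(a)$, on $H_u$ for every active parent $u$ of $x$.

*Induction over the circuit.* We prove two statements bottom-up, for every active $u$ and all $a,a'\in P_u$:

(i) $f_a^u/f_{a'}^u$ has width at most $6m$ on $H_u$;

(ii) $f_{i_u(a)}/f_{i_u(a')}$ is constant on $G$.

Statement (i) implies (ii). By (4), the ratio in (ii) has width at most $8m=w$ on $H_u$, so Lemma 4(c) applies.

If $u$ is a leaf, then $S_u$ contains at most one variable, and (i) holds.

Let $u$ be internal, and work on $H_u$. For each non-zero child $c$, statement (ii) at $c$ and (4) show that the ratios among the functions $f_a^c$, $a\in P_c$, have width at most $2m$. Any two retained right-hand terms of $F_u$ therefore have a ratio of width at most $4m$. Each retained left-hand term shares a block with a right-hand term. By (3), the ratio of two retained left-hand terms has width at most $m+4m+m$. This proves (i).

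At the root, $f_a^u=f_a$ and $P_u=I$. By (i) and Lemma 4(c), all ratios $f_i/f_{i'}$ with $i,i'\in I$ are constant on $G$. This contradicts Lemma 4(d). $\square$

**Proof of Theorem 2** At most two posteriors have a zero entry. Consider $\mathbf y$ with $f_1(\mathbf y),f_2(\mathbf y)>0$. Take the traces of $(\mathbf z_1,\mathbf y)$ and $(\mathbf z_2,\mathbf y)$ in the input, and the trace of $(\mathbf z_1,\mathbf y)$ in the output.

At a vtree node $v$, these traces use a triple of PSDD nodes. The instantiations of $\mathbf Y$ that use the same triple form a product set, across which $f_1$, $f_2$ and $h$ all factorize. On this set write $f_2/f_1=ab$, where $a$ is the ratio of the weights inside the subtree at $v$, and $b$ is the ratio outside. The function $1+ab=h/f_1$ has rank one. By (1), either $a$ or $b$ is constant on the set.

At the root, $b$ is constant. Descend to a child whose inside ratio is non-constant for as long as one exists. The outside ratio is constant at each node visited. At the last node, the inside ratios of its children, if any, are constant too. The three choices at that node therefore determine $f_2(\mathbf y)/f_1(\mathbf y)$. There are at most $s^2t$ triples of choices. $\square$

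### A.4 The Algorithm and the Examples

**Proof of Theorem 3** For each non-empty $I\subseteq\{1,\dots,K\}$, we construct the factor that equals $h$ where $\{i:f_i>0\}=I$ and equals zero elsewhere. These factors have disjoint supports and sum to $h$. We omit those that are identically zero. If $Pr$ is strictly positive, only $I=\{1,\dots,K\}$ remains.

*Combining the copies.* Take $K$ copies of the input SDD. Condition copy $i$ on $\mathbf z_i$, by replacing its $\mathbf Z$-terminals with $\top$ or $\bot$. If $i\notin I$, also negate the copy. Since primes form partitions, negation only requires negating the terminals at the rightmost vtree leaf.

Now conjoin the copies. Nodes are $K$-tuples of nodes, elements are $K$-tuples of elements with jointly consistent primes, and terminals are conjoined. The result is an SDD of size $O(s^K)$ whose models are the instantiations with $\{i:f_i(\mathbf y)>0\}=I$.

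Each choice inherits a vector $(\theta_i)_{i\in I}$ of parameters. At a $\mathbf Z$-terminal, $\theta_i$ is the parameter of the value in $\mathbf z_i$. Along a trace, these vectors multiply to $(f_i(\mathbf y))_{i\in I}$.

Call a node or choice *live* if it occurs in a trace. Live choices have positive vectors. Fix $i_0\in I$, and write each such vector as $\beta\ell$, with *scalar* $\beta=\theta_{i_0}$ and *label* $\ell=(\theta_i/\theta_{i_0})_{i\in I}$. For a model $\mathbf x$ of a live node $n$, let $\beta(\mathbf x)$ and $\ell(\mathbf x)$ be the products of the scalars and of the labels on its trace from $n$. Let $L(n)$ be the set of labels $\ell(\mathbf x)$.

We have $|L(n)|\le N$. Indeed, fix the part of a trace outside $n$; distinct inside labels then give distinct posteriors. In the same way, the traces through $n$ have at most $N$ distinct products of outside labels. The sets $L(n)$ can be computed bottom-up, with at most $N^2$ label multiplications per element.

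*Splitting the nodes.* For a live node $n$ and a function $\varphi:L(n)\to\mathbb R_{\ge0}$, we define a weighted SDD $n[\varphi]$. Its value will be $\beta(\mathbf x)\varphi(\ell(\mathbf x))$ on models of $n$, and zero elsewhere.

- If $n$ is a terminal, assign these values directly, and drop any value of the variable that receives weight zero.
- Otherwise, replace each live element $(p,q)$, having scalar $\beta$ and label $\ell$, by the elements
$$\big(p[\mathbf 1_a],\ q[b\mapsto\varphi(\ell ab)]\big),\qquad a\in L(p).$$
Each has weight $\beta$. Here $\mathbf 1_a$ is the indicator function of label $a$.
- The remaining elements of $n$ have inconsistent subs. Keep them with weight zero, and parameterize their primes arbitrarily.

By induction, $n[\varphi]$ has the stated value, and its models are the instantiations where this value is positive. The new primes $p[\mathbf 1_a]$ partition $p$ into non-empty sets, so the result is an SDD. At the root, take $\varphi(a)=\sum_{i\in I}a_i$. The value is then the required factor.

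We cache the results by $(n,\varphi)$. Off the rightmost vtree path, each $\varphi$ that arises is zero or the indicator of one label. On that path, it has the form $a\mapsto\sum_ic_ia_i$, where $c$ is a product of outside labels. Each node thus has at most $N+1$ versions, and each version has at most $N$ elements per original element. The size is $O(s^KN^2)$, and the time is polynomial in $s^K$ and $N$.

Normalizing the weights bottom-up gives a PSDD and a constant. To obtain an AC over $\mathbf Y$, fix the dummy variables and add the factors for all $I$. Their supports are disjoint, so this last sum is deterministic. $\square$

**Proof of Theorem 4** Introduce $\lceil\log_2r\rceil$ selector variables $\mathbf Z$ as the left subtree of a new vtree root. At the new PSDD root, use the instantiations of $\mathbf Z$ as primes, the components as subs, and the mixture weights as parameters. Unused instantiations receive the sub $\bot$.

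This PSDD has polynomial size, and its marginal is the mixture. Its posteriors correspond bijectively to the non-zero vectors in (a), up to scaling. Corollary 1 gives (a), and (b) is a special case.

For (c), suppose $Pr_1$ takes $V$ values and has a right-linear PSDD of size $s_1$. Instantiating a prefix of the variable order leaves either the zero function or a positive multiple of the distribution of a PSDD node. Each node occurs with at most $V$ multipliers, as one sees by fixing a model of that node. There are thus $O(s_1V)$ subfunctions, and they give an ADD of that size. Conversely, any ADD has at least $V$ leaves. $\square$

**Proof of Theorem 5** Both vtrees are right-linear, with $\mathbf Z$ first. A *block* of $\log_2q$ variables encodes a number in $\{1,\dots,q\}$.

(a) Use blocks $t_1,\dots,t_{K-1}$. Put $p_j=t_j/(q+1)$ for $j<K$, put $p_K=1$, and define

$$f_i=q^{-(K-1)}\,p_i\prod_{j<i}(1-p_j).$$

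Each $f_i$ is a product of functions of single blocks, so the PSDD has size $O(K^2q)$. The sum of the $f_i$ telescopes to $q^{-(K-1)}$. The posterior determines $p_1,\dots,p_{K-1}$ in turn, so $N=q^{K-1}$.

(b) After $\mathbf Z$, place blocks $t_1,\dots,t_K$, then $k$ variables encoding an address $A\in\{1,\dots,K\}$, and then a block $t_0$. Up to a common normalizing constant, let

$$f_i=\tfrac1K+\mathbf 1[A=i\text{ and }t_i=t_0],\qquad\text{so that}\qquad h=1+\mathbf 1[t_A=t_0].$$

An ordered decision diagram for $f_i$ remembers $t_i$ and then tests $A$ and $t_0$. It has $O(q)$ nodes on each of $O(K\log q)$ levels. Combining the $K$ diagrams and normalizing gives a PSDD of the stated size. Reading $A$ first gives the same bound for $D$.

The $q^K$ instantiations of $t_1,\dots,t_K$ leave distinct functions of $(A,t_0)$. These functions have equal totals, so no two are proportional. On the input vtree, each needs its own PSDD node. $\square$

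**Proof of Theorem 6** (a) Let $\pi_1,\dots,\pi_n$ be distinct prime numbers. Up to a common constant, let

$$f_1=\mathbf 1[\mathbf y\text{ has even parity}],\qquad f_2=\mathbf 1[\mathbf y\text{ has odd parity}]\prod_j\pi_j^{y_j}.$$

A right-linear PSDD that reads $\mathbf Z$ first and then tracks parity has size $O(n)$, and $N=2$.

Consider a PSDD for $h$ whose rightmost vtree leaf is some $Y_j$. The other variables determine which terminal is reached at that leaf, and this terminal determines the conditional odds of $Y_j$. When the other $\mathbf Y$-variables have even parity, the odds equal $\pi_j\prod_{l\ne j}\pi_l^{y_l}$. This takes $2^{n-2}$ values, so at least that many terminals are needed.

(b) Bova et al. [2016] prove that the Sauerhoff function on $n$ variables requires deterministic and decomposable Boolean circuits in negation normal form (d-DNNFs) of size $2^{\Omega(\sqrt n)}$. This function is a disjunction $R\vee C$, where $R$ and $C$ have polynomial-size ordered binary decision diagrams in different variable orders.

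Take $f_1=R$ and $f_2=C$, up to a common constant. Branching on $\mathbf Z$ gives a polynomial-size deterministic and decomposable AC, and $N\le3$. In any such AC for $h$, replace sums by disjunctions, products by conjunctions, indicators by literals, positive constants by $\top$ and zero by $\bot$. The result is a d-DNNF for $R\vee C$, so $D=2^{\Omega(\sqrt n)}$. $\square$
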